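# Regular Input-Constrained Planar Vehicles Are Convex Linear Systems up to a Bounded Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback linearization makes the predictive control of a vehicle convex, usually by discarding admissible inputs. This paper shows how to avoid that loss for *regular* planar vehicles. These are smooth, input-affine vehicles with polytopic input constraints that can reach every heading and whose fastest motion is a straight cruise. The cruise must either be stabilizable with the unsaturated inputs, or be a fully saturated, stable, strict and nondegenerate optimum.

We prove that two numbers classify regular vehicles up to bounded position error: the top speed $V$ and a turning length $b$, given by a linear program. One vehicle can causally follow every motion of another if and only if it is faster, or equally fast with no larger turning length. Every regular vehicle is equivalent, in both directions, to a linear system with at most four states and second-order cone constraints. Hence a convex program attains the globally optimal peak or root-mean-square position error up to a constant independent of the horizon. A single integrator suffices exactly when $b=0$, as for a car with limited steering angle and rate. If $b>0$, the least offset at which any causal controller realizes a single integrator of speed $r$ is asymptotic to $b\sqrt{V/(2(V-r))}$ as $r\uparrow V$.

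## I. INTRODUCTION

Model Predictive Control (MPC) of a nonholonomic vehicle is a nonconvex problem. A common remedy is to control a look-ahead point, which feedback turns into a single integrator [2]. The input constraints of this integrator depend on the state, so they are replaced by convex inner approximations [1], [3], [4].

For a car with wheelbase $l$, speed limit $\bar v$ and steering-rate limit $\bar\omega$, Tiriolo and Lucia [1] computed the largest constant input set for the look-ahead distance $\Delta_0$. It is a disc of radius
$$\min\Big\{\Delta_0 l\bar\omega/\sqrt{\Delta_0^2+l^2},\ \bar v\Big\}.$$
If $\bar v\ge l\bar\omega$, this radius is below the top speed for every $\Delta_0$. The same always happens for the differential-drive robot [3]. The linear model then falls behind feasible motions by a distance proportional to the horizon. It is natural to ask whether a better output, a dynamic feedback or a different linear model can remove the loss.

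Related work gives partial information. Convex relaxations of the rotation group [5] retain the vehicle's motions but also admit infeasible ones. Approximate simulation [6] formalizes the tracking of a simple model with bounded error. FaSTrack [7] computes such bounds from a differential game, and its authors note that the computation need not converge to a finite bound. Bohn, Hess and Hohmann [8] tune a planning model to a prescribed bound. Surveillance games have been studied analytically for a pursuer of bounded curvature [9] and for a differential-drive robot faster than its target [10], [11].

These works examine one pair of models at a time. We know of no earlier result that decides, for a class of nonlinear vehicles, when the error is bounded at equal top speeds, or whether a lossless convex model exists.

### A. Paper's Contribution and Organization

The contributions are as follows. The first three concern regular vehicles, defined by Assumptions 1–3.

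- We determine exactly when one vehicle can causally follow another with bounded position error. The answer depends only on the top speeds and turning lengths, whatever the state dimensions.
- We construct a linear model with convex constraints that follows the vehicle and is followed by it. For position costs that are Lipschitz in the supremum norm, the gap between the convex and nonconvex optima is bounded uniformly in the horizon.
- We decide when a single integrator is lossless. When it is not, we find the sharp asymptotic trade-off between its speed and the offset, over all causal controllers.
- We exhibit a smooth, nonregular vehicle that has no equivalent convex model of any order.

Only positions are compared, and the offsets are bounded but need not be small.

Section II states the assumptions and the problem. Section III proves the general results, which are collected in Theorem 1. Section IV gives an explicit controller for the car, and Section V concludes.

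## II. PRELIMINARIES AND PROBLEM FORMULATION

The plane is identified with $\mathbb C$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letters $c,C$ denote positive constants that may change between occurrences. Differential relations hold almost everywhere.

A *system* is a constrained control system with a position output that takes every value in $\mathbb C$. A *trajectory* is a state–input pair on $[0,\infty)$ that satisfies the constraints. A map between trajectories is *causal* if trajectories that agree on $[0,t]$ have images that agree on $[0,t]$.

**Definition 1.** A system $\Sigma$ *follows* a leader $\Sigma'$ with offset $\Delta$ if, for every pair of initial states with the same position, there is a causal map from trajectories of $\Sigma'$ to trajectories of $\Sigma$ such that
$$|x(t)-x'(t)|\le\Delta\qquad\forall t\ge0.$$
We say that $\Sigma$ follows $\Sigma'$ if this holds for some finite $\Delta$. Two systems are *equivalent* if each follows the other.

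This is a causal form of approximate simulation [6]. Following is transitive, since the maps can be composed.

### A. Vehicle modeling

A *vehicle* is a system
$$\dot x=e^{i\theta}v(s,u),\qquad \dot\theta=\omega(s,u),\qquad \dot s=f(s,u),\qquad s\in\mathcal S,\ u\in\mathcal U. \tag{1}$$
Here $x\in\mathbb C$ is the position and $\theta\in\mathbb T$ is the heading. The vector $s$, which may be absent, collects steering angles, actuator states and similar variables. The set $\mathcal S\subset\mathbb R^n$ is compact, and $\mathcal U$ is a compact convex polytope. The maps $v$ (complex-valued), $\omega$ and $f$ are smooth and affine in $u$.

Write $y=(\theta,s)\in\mathcal Y=\mathbb T\times\mathcal S$. A *cruise* at speed $V$ is a pair $(s_j,u_j)\in\mathcal S\times\mathcal U$ at which $f=0$, $\omega=0$ and $|v|=V$. Put $\theta_j=-\arg v(s_j,u_j)$ and $y_j=(\theta_j,s_j)$, so that $y_j$ represents cruising along the positive real direction. The open ball of radius $\delta$ about $y_j$ is $\mathcal N_j(\delta)$.

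**Assumption 1.** There are $V>0$ and a smooth function $\chi$ on $\mathcal Y$ such that
$$D(y,u):=V-\operatorname{Re}(e^{i\theta}v)-\chi_\theta\,\omega-\chi_s f\ge0\quad\text{on }\mathcal Y\times\mathcal U. \tag{2}$$

This is the dissipativity certificate of optimal steady operation used in economic MPC [12]. It holds with $\chi=0$ whenever $|v|\le V$.

**Assumption 2.** One of the following holds.

*Type I.* There is a cruise $(s_1,u_1)$ at speed $V$ at which the linearized $(\theta,s)$-dynamics are stabilizable using only input variations in $\mathcal E$. Here $\mathcal E$ is the tangent space of the smallest face of $\mathcal U$ containing $u_1$.

*Type II.* There are finitely many cruises $(s_j,u_j)$ at speed $V$, at least one, with distinct $y_j$, and $D(y,u)>0$ whenever $y\notin\{y_j\}$. At each of them, $u_j$ is a vertex of $\mathcal U$ and $f_s$ is Hurwitz. Define the steady-state gains
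$$G_j^\omega=\omega_u-\omega_sf_s^{-1}f_u,\qquad G_j^v=\operatorname{Re}\big[e^{i\theta_j}(v_u-v_sf_s^{-1}f_u)\big].$$
On the cone $\mathcal K_j$ generated by $\mathcal U-u_j$, the gain $G_j^\omega$ takes both signs, and $G_j^vd<0$ for every nonzero $d$ with $G_j^\omega d=0$.

The last condition says that the vehicle can turn both ways, and that any input change producing no turn reduces the speed to first order.

**Assumption 3.** Either each $s_j$ is interior to $\mathcal S$, or $\mathcal S$ is invariant under all inputs. For every $j$ and $\delta>0$, the set $\mathcal N_j(\delta)$ can be reached from every $y\in\mathcal Y$, within the constraints, in uniformly bounded time.

**Definition 2.** A vehicle satisfying Assumptions 1–3 is *regular*, with *top speed* $V$. Its *turning length* is $b=b_1=0$ in type I. In type II it is $b=\min_jb_j$, where
$$b_j=\tfrac12\min\big\{-G_j^v(d_++d_-):\ d_\pm\in\mathcal K_j,\ G_j^\omega d_\pm=\pm1\big\}. \tag{3}$$

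Thus $b$ is the speed lost per unit of yaw rate in gentle turns, averaged over the two directions. Lemma 1 shows that $b>0$ in type II.

**Example 1.** The forward differential-drive robot $\mathcal D(V,b)$, with $b>0$, is
$$\dot x=ve^{i\theta},\qquad\dot\theta=\omega,\qquad v\ge0,\qquad v+b|\omega|\le V.$$
It is regular of type II, with $\chi=0$ and turning length $b$, which is half the distance between its wheels. The same holds if reversing is allowed, with or without first-order lags in the wheel speeds. The car is of type I (Section IV).

### B. Problem statement

We use two linear models. The first is the single integrator
$$\mathcal I(r):\qquad \dot z=w,\qquad |w|\le r.$$
The second, $\mathcal L(V,b)$ with $b>0$, has state $(z,m)\in\mathbb C^2$, position $z$, inputs $(\dot z,\dot m)$, and the convex constraints
$$|m|\le V,\qquad |\dot z|+\frac bV|\dot m|\le V,\qquad |\dot z|+\frac1\gamma|\dot z-m|\le V. \tag{4}$$
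The constant $\gamma\ge1$ is arbitrary. As in [5], a heading vector has been relaxed from a circle to a disc.

**Problem 1.** Decide when one regular vehicle follows another. For a given regular vehicle, find an equivalent linear system with convex constraints. Determine the behavior near $r=V$ of the infimum $\Delta^*(r)$ of the offsets with which it follows $\mathcal I(r)$.

## III. PROPOSED SOLUTION

We first bring a vehicle near cruise into a normal form. We then linearize it at a look-ahead point whose distance is a controller state, and bound that distance. Finally, we prove matching obstructions. In the proofs of Sections III-A to III-D, time is scaled so that $V=1$, which leaves $b$ unchanged.

### A. Normal Form at a Cruise

In type I, the pair $(f_s,f_u|_{\mathcal E})$ is stabilizable. Choose $K$ with range in $\mathcal E$ such that $A=f_s+f_uK$ is Hurwitz. In type II, let $K=0$ and $A=f_s$. Write
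$$\xi=s-s_j,\qquad u=u_j+K\xi+d.$$

**Lemma 1.** Let $V=1$. There are a real row $\mu$, a complex row $\hat\mu$, a number $\lambda\in\mathbb R$, a norm $\tau$ of $\xi$, and real linear functions $\ell,\nu,\Omega$ of $d$ with the following properties. The variables
$$\Theta=\theta-\theta_j+\mu\xi,\qquad X=x+e^{i\Theta}(\hat\mu\xi+i\lambda)$$
satisfy, for small $\xi$ and with $R=\tau(\tau+|d|)$,
$$\begin{gathered}\dot X=e^{i\Theta}\big(1-\ell+i\nu+O(R)\big),\qquad \dot\Theta=\Omega+O(R),\\ -C(\tau+|d|)\le\dot\tau\le-c\tau+C|d|.\end{gathered} \tag{5}$$
There are vectors $d_\pm$, in $\mathcal E$ for type I and in $\mathcal K_j$ for type II, with $\Omega(d_\pm)=\pm1$ and $\ell(d_\pm)=b_j$. In type II, $b_j>0$ and
$$\ell\ge b_j|\Omega|,\qquad \ell\ge c|d|\qquad\text{on }\mathcal K_j. \tag{6}$$

*Proof.* Since the vehicle is affine in $u$, Taylor expansion gives
$$\dot\xi=A\xi+Bd+O(R),\qquad \omega=\omega_1\xi+\omega_2d+O(R),\qquad e^{i\theta_j}v=1+v_1\xi+v_2d+O(R).$$
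A quadratic Lyapunov function for $A$ provides $\tau^2$. Take $\mu=-\omega_1A^{-1}$. Then $\dot\Theta=\Omega+O(R)$, where $\Omega=(\omega_2-\omega_1A^{-1}B)d$. Moreover,
$$e^{-i\Theta}\dot X=1+(v_1-i\mu+\hat\mu A)\xi+(v_2+\hat\mu B)d-\lambda\Omega+O(R).$$
The choice $\hat\mu=-(v_1-i\mu)A^{-1}$ gives (5), with
$$\ell=\lambda\Omega-Gd,\qquad G=\operatorname{Re}(v_2-v_1A^{-1}B).$$

In type I, $\Theta$ is a mode of the linearization with eigenvalue zero. Stabilizability therefore implies $\Omega|_{\mathcal E}\ne0$. Choose $d_+\in\mathcal E$ with $\Omega(d_+)=1$, and put $d_-=-d_+$ and $\lambda=Gd_+$.

In type II, $\Omega=G_j^\omega d$ and $G=G_j^v$. Consider the feasible linear programs
$$g_\pm=\min\{-Gd:\ d\in\mathcal K_j,\ \Omega(d)=\pm1\}.$$
The cone $\mathcal K_j$ contains no line, so every feasible pair has $d_++d_-\neq0$. Assumption 2 then gives $-G(d_++d_-)>0$. Hence both programs are bounded below and have minimizers $d_\pm$, and $b_j=(g_++g_-)/2>0$.

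With $\lambda=(g_--g_+)/2$ we obtain $\ell\ge b_j|\Omega|$, with equality at $d_\pm$. Also $\ell>0$ on $\mathcal K_j\setminus\{0\}$. Compactness of the unit vectors of $\mathcal K_j$ completes (6). ∎

### B. Feedback Linearization with a Variable Look-Ahead Distance

The follower uses a cruise with $b_j=b$ and the inputs $d=|\tilde\kappa|\,d_{\operatorname{sgn}\tilde\kappa}$. For small $\xi$ and $\tilde\kappa$, these respect the input constraints, and Assumption 3 ensures the state constraints.

For small $\xi$, the map $\tilde\kappa\mapsto\dot\Theta$ is piecewise affine with slopes close to one. We may therefore use $\kappa=\dot\Theta$ as the command. Writing $\tau_0$ for the follower's norm $\tau$, we have $\tilde\kappa=\kappa+O(\tau_0(\tau_0+|\kappa|))$. Thus (5) becomes
$$\begin{gathered}\dot\Theta=\kappa,\qquad \dot X=e^{i\Theta}\big(1-b|\kappa|+i\nu_0(\kappa)+\beta\big),\\ |\nu_0(\kappa)|\le C|\kappa|,\qquad|\beta|\le C\tau_0(\tau_0+|\kappa|),\\ -C(\tau_0+|\kappa|)\le\dot\tau_0\le-c\tau_0+C|\kappa|.\end{gathered} \tag{7}$$
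The dynamics are Lipschitz in $(\xi,\kappa)$ on a fixed neighborhood of zero.

Let the leader have position $x'$. In this subsection and the next, $y$ is its internal state relative to the direction $\Theta$. Thus $y=(\theta'-\Theta,s')$ for a vehicle, and $y=e^{-i\Theta}m$ for $\mathcal L$. For a smooth complex function $h$, define the target point $P$ and its velocity components by
$$P=x'+e^{i\Theta}h(y),\qquad \dot P=e^{i\Theta}(p+iq).$$
For an integrator leader we take $h=0$.

The follower's output is $X+\rho e^{i\Theta}$, where $\rho$ is a controller state. This output has velocity $\dot P$ exactly when
$$\rho\kappa+\nu_0(\kappa)+\operatorname{Im}\beta=q,\qquad \dot\rho=p-1+b|\kappa|-\operatorname{Re}\beta. \tag{8}$$
In [1]–[3] the look-ahead distance is fixed and the speed varies. Here the vehicle stays near cruise and the distance varies. Pursuit at a variable distance was considered for the differential-drive robot in [11].

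**Algorithm 1.**

*Offline:* choose $h$ and a large $\rho_0$.

*Online,* for $k=0,1,\dots$:

1. *Align.* Write $x'-x=E_ke^{i\sigma_k}$ with $E_k\ge0$. Steer to a state with $|\xi|\le1/\rho_0$ and $|\Theta-\sigma_k|\le1/2$.
2. Set $\rho=E_k+\rho_0+1$ and $o_k=X+\rho e^{i\Theta}-P$.
3. *Lock.* Apply (8) until $\rho=\rho_0$, or forever if this does not occur.

**Lemma 2.** For large $\rho_0$, Algorithm 1 defines a causal map into admissible trajectories. In lock phases, $|\kappa|+\tau_0\le C/\rho_0$, with $C$ independent of $\rho_0$.

Suppose that every lock phase satisfies $\rho\le\max\{\rho_{\rm start},\rho_*\}+C_1$ for some fixed $\rho_*,C_1\ge0$. Then the offset is at most $\rho_*+C_2$, where $C_2$ does not depend on $\rho_*$.

*Proof.* The quantity $q$ is affine in $\kappa$, with bounded coefficients. The first equation in (8) thus reads $\kappa=\rho^{-1}[q-\nu_0-\operatorname{Im}\beta]$, where the bracket is bounded and Lipschitz for small $(\xi,\kappa)$. For $\rho\ge\rho_0$ this is a contraction. Its solution satisfies $|\kappa|\le C/\rho$, is Lipschitz in the follower's and controller's states, and is measurable in time.

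The closed loop therefore has a unique solution, which depends causally on the leader. By (7), $\tau_0$ remains $O(1/\rho_0)$, so the constraints hold. Since $\dot\rho$ is bounded, the durations of the lock phases have a positive lower bound.

By Assumption 3 and rotation invariance, alignment takes bounded time, during which both positions move a bounded distance. With constants now depending on $\rho_0$, this gives $|o_k|\le E_k/2+C$. In a lock phase $X+\rho e^{i\Theta}-P=o_k$, so
$$|x-x'|\le\rho+|o_k|+C.$$
At the end of the phase, $E_{k+1}\le E_k/2+C$. Since $E_0=0$, the quantities $E_k$, $o_k$ and $\rho_{\rm start}$ are bounded independently of $k$ and $\rho_*$. The claim follows. ∎

**Proposition 1.** Let $\Sigma$ be regular.

1. $\mathcal I(V)$ follows $\Sigma$.
2. If $b=0$, then $\Sigma$ follows $\mathcal I(V)$.
3. If $b>0$ and $0<r<V$, then $\Delta^*(r)\le b\sqrt{V/(2(V-r))}+C$, with $C$ independent of $r$.

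*Proof.* For the first claim, let
$$F=\max_{\sigma\in\mathbb T}\big\{\operatorname{Re}\big(e^{-i\sigma}(x-z)\big)+\chi(\theta-\sigma,s)\big\}.$$
It differs from $|x-z|$ by at most $\max|\chi|$. Suppose $|x-z|\ge\rho_0$, with $\rho_0$ large. Every maximizer then lies within $\pi/3$ of $\arg(x-z)$, where the second derivative in $\sigma$ is negative. So the maximizer $\sigma$ is unique and depends smoothly on the states.

Apply $\dot z=\psi(|x-z|)e^{i\sigma}$, where $\psi$ is a Lipschitz cutoff equal to zero below $\rho_0$ and to one above $\rho_0+1$. In the latter region, the envelope theorem and (2) give $\dot F=-D\le0$. Hence $|x-z|$ is uniformly bounded.

For the other claims, run Algorithm 1 with leader $\mathcal I(r)$, where $0<r\le1$. Then $p^2+q^2\le r^2$, so $p\le r-q^2/2$. By (8),
$$(\rho-C)|\kappa|\le|q|+|\beta|.$$
By (7), a positive multiple $Q$ of $\tau_0^2$ satisfies
$$\dot Q+3|\beta|\le C\kappa^2\le C(q^2+|\beta|)/\rho^2.$$
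For large $\rho_0$ it follows that
$$\frac d{dt}(\rho+Q)\le r-1-\frac{q^2}2+\frac{b|q|}{\rho-C}+\frac{Cq^2}{\rho^2}\le r-1+\frac{b^2}{2(\rho-C')^2}.$$
If $b=0$, the right side is nonpositive. If $b>0$ and $r<1$, it is nonpositive for $\rho\ge\rho_*:=C'+b/\sqrt{2(1-r)}$. Since $Q$ is bounded, Lemma 2 applies. All constants are uniform in $r$. ∎

### C. Following a Leader with Equal Top Speed

We need to join local potentials near the cruises to a global one. Let $\operatorname{sat}_\eta$ denote truncation to $[-\eta,\eta]$.

**Lemma 3.** Fix finitely many disjoint balls $\mathcal N_j(\delta)$ and Lipschitz cutoffs $0\le\psi_j\le1$, compactly supported in them and equal to one on $\mathcal N_j(\delta/2)$. Fix $C$ and a function $g\ge0$ that is bounded away from zero outside every neighborhood of $\{y_j\}$. There are $\eta,\delta',c',\varepsilon_0>0$ with the following property.

Let $y(t)$ be $C$-Lipschitz. Let $\Phi(t)$ and $\Phi_j(t)$ be locally Lipschitz, with $\Phi_j$ defined when $y\in\mathcal N_j(\delta)$. Suppose that, for some $0\le\varepsilon\le\varepsilon_0$,
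$$\dot\Phi,\ \dot\Phi_j\le-g(y)+C\varepsilon,\qquad|\Phi_j-\Phi|\le C\big(\operatorname{dist}(y,y_j)+\varepsilon\big).$$
Then
$$\hat\Phi=\Phi+\sum_j\psi_j(y)\operatorname{sat}_\eta(\Phi_j-\Phi)$$
equals $\Phi_j$ when $y\in\mathcal N_j(\delta')$. At almost all other times its derivative is at most $-c'$.

*Proof.* The derivative is a convex combination of $\dot\Phi$ and $\dot\Phi_j$, plus a term $O(\eta)$ that vanishes on the balls $\mathcal N_j(\delta/2)$. Choose $\eta$ so that this term is at most $g/2$. Choose $\delta'\le\delta/2$ with $C\delta'\le\eta/2$. Let $4c'$ be a positive lower bound for $g$ outside the balls $\mathcal N_j(\delta')$. Finally, take $C\varepsilon_0\le\min\{\eta/2,c'\}$. ∎

The next proposition is the central step. The follower has no speed to spare, so even a small relative excess in its turning losses would accumulate without bound.

**Proposition 2.** Let $\Sigma$ be regular with $b>0$. Then $\Sigma$ follows $\mathcal L(V,b)$. It also follows every regular vehicle with top speed $V$ and turning length $b'\ge b$.

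*Proof.* We bound $\rho$ in the lock phases of Algorithm 1. Constants are independent of $\rho_0$.

*(I) A common form for the leaders.* Near each of its cruise states $y_j$, the leader has variables $X',\Theta',\tau_1$ and bounded signals $\ell,\nu,\Omega$ satisfying
$$\begin{gathered}\dot X'=e^{i\Theta'}\big(1-\ell+i\nu+O(R_1)\big),\qquad\dot\Theta'=\Omega+O(R_1),\qquad R_1=\tau_1(\tau_1+\ell),\\ b|\Omega|\le\ell,\qquad|\nu|\le C_0\ell,\qquad-C(\tau_1+\ell)\le\dot\tau_1\le-c\tau_1+C\ell.\end{gathered} \tag{9}$$
For a vehicle, this is Lemma 1.

For $\mathcal L$, the cruise state is $y_1=1$. Set
$$X'=z,\quad\Theta'=\arg m,\quad\tau_1=1-|m|,\quad 1-\ell+i\nu=e^{-i\Theta'}\dot z,\quad\Omega=\operatorname{Im}(e^{-i\Theta'}\dot m).$$
Since $1-|\dot z|\le\ell$, the constraints (4) give $b|\dot m|\le\ell$ and $|\dot z-m|\le\gamma\ell$. Hence $|\nu|\le\gamma\ell$, $\tau_1\le(1+\gamma)\ell$ and $|\dot\tau_1|\le\ell/b$. Together with $\dot\Theta'=\Omega/(1-\tau_1)$, this proves (9).

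For $\mathcal L$ we also set $\chi=0$ and $D=1-\operatorname{Re}(e^{-i\Theta}\dot z)$. By (4), $D=0$ forces $y=1$. For a vehicle, $\chi$ and $D$ are those of the leader. In both cases, compactness shows that $D$ is bounded away from zero outside every neighborhood of $\{y_j\}$.

Choose $h$ so that, near each $y_j$,
$$P=X'+Le^{i\Theta'},\qquad L=2b(1+C_0).$$
This is possible because $e^{-i\Theta}(X'+Le^{i\Theta'}-x')$ is a smooth function of $y$ there.

*(II) First-order balance near a cruise.* Put
$$\alpha=\Theta'-\Theta,\quad a=|\alpha|,\quad\tau=\tau_0+\tau_1,\quad M=\ell+|\kappa|,\quad R=\tau(\tau+M).$$
The sum $a+\tau_1$ is comparable to $\operatorname{dist}(y,y_j)$. In parts (II) and (III), $a+\tau$ is small and $\rho_0$ is large.

Let $\varsigma=\operatorname{sgn}\alpha$, with $\varsigma=1$ at zero, and define
$$S=\ell-b\varsigma\Omega\ge0.$$
This is the part of the leader's speed loss that is not spent on turning away from the follower's heading. By (9),
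$$p+iq=e^{i\alpha}\big(1-\ell+i(\nu+L\Omega)\big)+O(R).$$
Therefore
$$p\le1-\ell-a^2/3+C(a\ell+R),\qquad|q|\le C(a+\ell+R).$$
Using $\varsigma\Omega=(\ell-S)/b$, the bound $\cos\alpha\ge1/2$ and the choice of $L$, we also obtain
$$\varsigma q\ge-(1+C_0)\ell+\frac{L\ell}{2b}-\frac{LS}b-CR\ge-C(S+R).$$

In (8), the quantity $\rho\kappa+\nu_0(\kappa)$ has the sign of $\kappa$ and modulus at least $\rho|\kappa|/2$. It equals $q+O(R)$, so
$$|\kappa|\le C(a+\ell+R)/\rho,\qquad|\kappa|-\varsigma\kappa\le C(S+R)/\rho. \tag{10}$$
Since $\dot a=\varsigma\dot\alpha$ almost everywhere,
$$b\dot a=\ell-S-b\varsigma\kappa+O(R). \tag{11}$$
Add (11) to the equation for $\dot\rho$ and use (10). The first-order turning losses cancel, leaving
$$\dot\rho+b\dot a\le-S/2-a^2/3+C_1\big(aM+\tau M+\tau^2\big). \tag{12}$$

*(III) Absorbing the second-order terms.* By (10) and (11),
$$M\le b\dot a+S+Ca/\rho+C\tau^2+C(\tau+1/\rho)M.$$
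The last term is at most $M/2$. Thus
$$M\le2b\dot a+\Gamma,\qquad\Gamma:=C(S+a/\rho+\tau^2). \tag{13}$$
Multiplying by $a$ gives
$$aM\le b\frac d{dt}(a^2)+a\Gamma. \tag{14}$$

For $N\ge1$, let $\zeta=\max\{\tau-Na,0\}$. We have $|\dot\tau|\le C(\tau+M)$ and $|\dot a|\le C(M+\tau^2)$. Where $\zeta>0$ we have $a<\tau/N$, and where $\zeta=0$ we have $\dot\zeta=0$ almost everywhere. Hence
$$a|\dot\zeta|\le C(1/N+\tau)\tau^2+CNaM,$$
with $C$ independent of $N$. Now use $\tau\le\zeta+Na$, and multiply (13) by $\zeta$:
$$\tau M\le2b\frac d{dt}(a\zeta)+\tau\Gamma+C(1/N+\tau)\tau^2+CNaM. \tag{15}$$
Also, $\dot\tau\le-c\tau+CM$ implies
$$\tau M+\tau^2\le C_2\tau M-\frac1{2c}\frac d{dt}(\tau^2). \tag{16}$$

Substitute (15) into the right side of (16). Fix $N$ large and take $\tau$ small, so that the resulting coefficient of $\tau^2$ on the right is at most $1/2$. Absorbing this term and using (14), we find
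$$aM+\tau M+\tau^2\le\dot H+C(a+\tau)\Gamma,$$
where $H$ is a fixed linear combination of $a^2$, $a\zeta$ and $\tau^2$.

Set $W=ba-(C_1+1)H$. By (12),
$$\dot\rho+\dot W\le-S/2-a^2/3-\tau^2+C(a+\tau)(S+a/\rho+\tau^2).$$
Recall that $\tau_0=O(1/\rho_0)$. There is therefore a fixed $\delta>0$ such that, for all large $\rho_0$,
$$\dot\rho+\dot W\le-(a^2+\tau^2)/4\qquad\text{when }y\in\mathcal N_j(\delta). \tag{17}$$

*(IV) Global bound.* Define
$$\Phi=\rho+(\chi-\operatorname{Re}h)(y),\qquad\Phi_j=\rho+W+(\chi-\operatorname{Re}h)(y_j).$$
For every $y$,
$$p=\operatorname{Re}(e^{-i\Theta}\dot x')+\frac d{dt}\operatorname{Re}h(y)+O(|\kappa|).$$
By (8), the definition of $D$ and Lemma 2, it follows that $\dot\Phi=-D+O(1/\rho_0)$. Moreover,
$$|\Phi_j-\Phi|\le C\big(\operatorname{dist}(y,y_j)+1/\rho_0\big).$$
In view of (17), Lemma 3 applies with $\varepsilon=1/\rho_0$. For large $\rho_0$, the resulting function $\hat\Phi$ is nonincreasing and differs from $\rho$ by a bounded amount. Hence $\rho\le\rho_{\rm start}+C$, and Lemma 2 concludes the proof. ∎

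### D. Limits for Arbitrary Causal Controllers

**Lemma 4.** Let $\Sigma$ be regular of type II with $V=1$, and let $0<\hat b<b$. There are a Lipschitz function $\hat\chi$ and constants $\delta',c'>0$ with the following properties. For a fixed direction $\sigma$, put
$$y=(\theta-\sigma,s),\qquad\phi_\sigma=\operatorname{Re}(e^{-i\sigma}x)+\hat\chi(y).$$
Along every trajectory, $\dot\phi_\sigma\le1-c'$ when $y$ is outside the balls $\mathcal N_j(\delta')$. Inside $\mathcal N_j(\delta')$, with $\alpha=\Theta-\sigma$ and constants $K_j,c_j$,
$$\phi_\sigma=\operatorname{Re}(e^{-i\sigma}X)-\hat b|\alpha|+K_j\tau^2+c_j,\qquad\dot\phi_\sigma\le\cos\alpha-\tau^2. \tag{18}$$

*Proof.* By rotation invariance, take $\sigma=0$. By (5) and (6), the derivative of the local expression in (18) is at most
$$\cos\alpha-(1-\hat b/b)\ell+C\big(|\alpha|+(1+K_j)\tau\big)\ell+(C-2cK_j)\tau^2.$$
Choose $K_j$ large and then a small neighborhood of $y_j$. There the bound is at most $\cos\alpha-\tau^2$.

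Let $\Phi_j$ be the local expression minus $t$, and let $\Phi=\operatorname{Re}x+\chi(y)-t$. Their difference is a Lipschitz function of $y$, and we choose $c_j$ so that it vanishes at $y_j$. Since $\dot\Phi=-D$, Lemma 3 applies with $\varepsilon=0$. It yields $\hat\Phi=\operatorname{Re}x+\hat\chi(y)-t$, as required. ∎

The term $-\hat b|\Theta-\sigma|$ has a corner as a function of $\sigma$. A leader can exploit this corner by repeatedly changing direction.

**Proposition 3.** Let $\Sigma$ be regular with $b>0$.

1. $\Sigma$ does not follow $\mathcal I(V)$, and $\liminf_{r\uparrow V}\Delta^*(r)\sqrt{2(V-r)/V}\ge b$.
2. If $0<b'<b$, then $\Sigma$ does not follow $\mathcal D(V,b')$.

Both claims remain true if the follower may choose the two initial states.

*Proof.* Suppose a causal map keeps the error at most $\Delta$. Causality allows us to construct the leader's motion piece by piece, using the follower's response so far. Fix $\hat b<b$ and apply Lemma 4. Put
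$$\rho=\max\{\Delta+C,\rho_1\},$$
where $C$ bounds $|X-x|$ near the cruises, and $\rho_1$ is large and depends only on $\Sigma$ and $\hat b$. The function $\sigma\mapsto\operatorname{Re}(e^{-i\sigma}(x'-X))$ then has second derivative bounded in modulus by $\rho$.

*Claim 1.* Let the leader be $\mathcal I(r)$. The function
$$F(\sigma)=\operatorname{Re}(e^{-i\sigma}x')-\phi_\sigma$$
is bounded uniformly in $\sigma$ and time. Let $\sigma$ maximize it at a given time. We first show that
$$y\in\mathcal N_j(\delta'/2)\quad\Longrightarrow\quad|\alpha|\ge\hat b/\rho. \tag{19}$$
By (18), $F$ is locally a smooth function plus $\hat b|\Theta-\sigma|$. Its maximum cannot lie at the convex corner, so $\alpha\ne0$. Suppose $\alpha>0$, the other case being symmetric. The smooth part then has derivative $\hat b$ at $\sigma$. For $0<\vartheta<\delta'/2$,
$$0\ge F(\sigma+\vartheta)-F(\sigma)\ge\hat b\vartheta-\rho\vartheta^2/2+\hat b(\vartheta-2\alpha).$$
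The choice $\vartheta=2\hat b/\rho$, allowed when $\rho_1$ is large, proves (19).

At every multiple of a small time $T_0$, let the leader select a maximizer $\sigma$ and move with velocity $re^{i\sigma}$ for the next period. There are two cases.

- If $y$ starts outside the balls $\mathcal N_j(\delta'/2)$, it stays outside the balls $\mathcal N_j(\delta'/4)$. Then $\dot\phi_\sigma\le1-c''$, with $c''>0$ independent of $\rho$.
- Otherwise $y$ stays in some $\mathcal N_j(\delta')$, and (19) gives $|\alpha|\ge\hat b/\rho-CT_0$ throughout the period.

For large $\rho_1$, both cases give $\dot\phi_\sigma\le\cos(\hat b/\rho-CT_0)$. So $\max F$ increases in each period by at least
$$T_0\big[r-\cos(\hat b/\rho-CT_0)\big].$$
Boundedness forces the bracket to be nonpositive. Letting $T_0\to0$, we obtain $r\le\cos(\hat b/\rho)$.

This excludes $r=1$. For $r$ close to one, it gives $\Delta\ge\hat b/\arccos r-C$. Since $\arccos r\sim\sqrt{2(1-r)}$ and $\hat b<b$ is arbitrary, the claim follows.

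*Claim 2.* Take $\hat b>b'$ and consider the uniformly bounded function
$$F(\sigma)=\operatorname{Re}(e^{-i\sigma}x')-b'|\theta'-\sigma|-\phi_\sigma,$$
where $|\theta'-\sigma|$ is the distance on $\mathbb T$. In a *round* with direction $\sigma$, the leader pivots in place to heading $\sigma$ at rate $1/b'$, and then drives straight at speed one. Throughout the round, $\dot F(\sigma)=1-\dot\phi_\sigma\ge0$.

If the straight run lasts forever, boundedness of $F$ and Lemma 4 force $y$ to come arbitrarily close to some $y_j$. End the round at such a time, and let $\vartheta=(\hat b-b')/\rho$. Since $\theta'=\sigma$, equation (18) gives
$$\frac{F(\sigma+\vartheta)+F(\sigma-\vartheta)}2-F(\sigma)\ge-\frac{\rho\vartheta^2}2+\hat b(\vartheta-|\alpha|)-b'\vartheta\ge\frac{(\hat b-b')^2}{4\rho},$$
provided the ending time makes $|\alpha|$ small enough. Start the next round with whichever of $\sigma\pm\vartheta$ gives the larger value of $F$. Each round gains a fixed positive amount, which contradicts boundedness. ∎

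### E. Classification and Convex Predictive Control

The preceding results solve Problem 1.

**Theorem 1.** Let $\Sigma$ and $\Sigma'$ be regular vehicles, with top speeds and turning lengths $(V,b)$ and $(V',b')$.

**(a)** $\Sigma$ follows $\Sigma'$ if and only if either $V>V'$, or $V=V'$ and $b\le b'$. In particular, they are equivalent if and only if $(V,b)=(V',b')$.

**(b)** $\Sigma$ is equivalent to $\mathcal I(V)$ if $b=0$. If $b>0$, it is equivalent to $\mathcal L(V,b)$ for every $\gamma\ge1$.

**(c)** If $b>0$, then $\Delta^*(V)=\infty$ and
$$\Delta^*(r)=(1+o(1))\,b\sqrt{\frac V{2(V-r)}}\qquad(r\uparrow V).$$

*Proof.* (a) Suppose that $V>V'$, or that $V=V'$ and $b=0$. By Proposition 1, $\Sigma$ follows $\mathcal I(V')$, which follows $\Sigma'$. The case $V=V'$ and $0<b\le b'$ is Proposition 2.

Conversely, suppose that $\Sigma$ follows $\Sigma'$. If $V<r<V'$, Proposition 1 and transitivity would make $\mathcal I(V)$ follow $\mathcal I(r)$, which is impossible. If $V=V'$ and $b'<b''<b$, then $\Sigma'$ follows $\mathcal D(V,b'')$ by the part just proved. So would $\Sigma$, contrary to Proposition 3.

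(b) For $b=0$, this is Proposition 1. For $b>0$, Proposition 2 shows that $\Sigma$ follows $\mathcal L(V,b)$, and part (a) shows that $\mathcal D(V,b)$ follows $\Sigma$. It remains to show that $\mathcal L(V,b)$ follows $\mathcal D(V,b)$.

Every trajectory of $\mathcal D(V,b)$ satisfies (4) with $z=x$ and $m=Ve^{i\theta}$. The linear system first stands still for time $2b/V$, while moving $m$ along a segment to $Ve^{i\theta(0)}$. It then reproduces the trajectory with that delay.

(c) Combine Propositions 1 and 3. ∎

For a digital implementation, fix a sampling time $T_s$. Let $\mathcal M$ be $\mathcal I(V)$ if $b=0$, and $\mathcal L(V,b)$ with $\gamma=1+T_sV/b$ otherwise. In both cases, the inputs of $\mathcal M$ are held constant on each sampling interval. The vehicle's own controller still acts in continuous time.

**Corollary 1.** A regular vehicle $\Sigma$ is equivalent to $\mathcal M$, with some offset $\Delta$ in both directions. Let $J$ be a nonnegative cost of the position on $[0,T]$ that is $1$-Lipschitz in the supremum norm. From initial states with the same position,
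$$\Big|\inf_{\Sigma}J-\inf_{\mathcal M}J\Big|\le\Delta.$$
By following an optimal plan of $\mathcal M$, the vehicle satisfies all its constraints and attains a cost of at most $\inf_\Sigma J+2\Delta$. The constant $\Delta$ is independent of $T$ and $J$.

*Proof.* The vehicle follows $\mathcal M$ by Theorem 1. For the converse, take a trajectory of the unsampled model, with $\gamma=1$ if $b>0$. Replace its inputs by their averages over each sampling interval. The states at the sampling times do not change.

By convexity, the only constraint needing a check is the last one in (4). Let $\bar\ell$ be the average of $V-|\dot z|$ over an interval, and let $\bar w$ be the average of $\dot z$. Then $\bar\ell\le V-|\bar w|$, and $\bar w$ is within $\bar\ell$ of the average of $m$. The range of $m$ on the interval has diameter at most $T_sV\bar\ell/b$. So the new state $\tilde m$ satisfies
$$|\bar w-\tilde m(t)|\le(1+T_sV/b)\bar\ell\le\gamma(V-|\bar w|).$$

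A fixed number of periods at rest lets $\mathcal M$ match the initial value of $m$ and makes the construction causal. The statements about $J$ follow from its Lipschitz property. ∎

For the peak or root-mean-square distance to a sampled reference, minimizing $J$ over $\mathcal M$ is a second-order cone program of size linear in the horizon. Indeed, by convexity, (4) need only be imposed at the two ends of each interval. Since both maps in the equivalence are causal, the comparison also applies when the reference is revealed online. Every causal policy for one system is matched within $\Delta$ by a causal policy for the other.

**Remark 1.** For the differential-drive robot with reversing, the look-ahead point of [3] gives $r=V\Delta_0/\sqrt{\Delta_0^2+b^2}$. Compare also the constant-distance analysis in [10]. Equivalently, $\Delta_0=br/\sqrt{V^2-r^2}$. By Proposition 3, this static output is asymptotically optimal among all causal controllers as $r\uparrow V$. Its loss is removed by changing the prediction model to (4).

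Without regularity, a convex model may fail to exist.

**Proposition 4.** Let $g$ be smooth, positive for $s<1/2$ and zero for $s\ge1/2$. The vehicle
$$\dot x=se^{i\theta},\qquad\dot\theta=g(s)u_2,\qquad\dot s=u_1-s,\qquad s,u_1\in[0,1],\ |u_2|\le1$$
is not equivalent to any linear system with a linear position output and convex constraints.

This vehicle satisfies Assumption 1, and its cruise $s=1$ satisfies Assumption 3. However, it must slow down to turn.

*Proof.* The position trajectories of such a linear system form a convex set. Equivalence would therefore give a constant $\Delta$ such that every uniform limit of convex combinations of the vehicle's position trajectories lies within $\Delta$ of one of them.

Take $\delta$ small and $T=\delta^{-2}$. Apply the $T$-periodic input with $u_1=0$ on $[0,2]$ and $u_1=1$ on $(2,T)$. The periodic response $s$ has mean $1-2/T$. Since $s\le1/e$ on $[1,2]$, we can choose a periodic $u_2$ that turns the vehicle monotonically by $\delta$ there. With a suitable origin, $x(t+T)=e^{i\delta}x(t)$.

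Average the position trajectories $t\mapsto e^{-i\delta t'/T}x(t+t')$ over $t'\in[0,T]$. The result is a uniform limit of convex combinations. It is a uniform circular motion with angular rate $\delta^3$ and speed between $(1-2/T)\cos\delta$ and one. Its radius is thus asymptotic to $\delta^{-3}$.

A vehicle within $\Delta$ of this motion has the same mean angular rate. Its mean speed is therefore at least $1-O(\delta^2)$.

On the other hand, the vehicle moves straight while $s>1/2$. Segments in an annulus of this radius and of width $2\Delta$ have length $O(\delta^{-3/2})$. Hence $s\le1/2$ at least once in every time interval of length $C\delta^{-3/2}$. Because $|\dot s|\le1$, each such occurrence costs at least $1/8$ in traveled distance. The mean speed is then at most $1-c\delta^{3/2}$, a contradiction for small $\delta$. ∎

## IV. APPLICATION TO THE CAR

Consider the car of [1], with its steering-angle limit included in the model:
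$$\begin{gathered}\dot x=ve^{i\theta},\qquad\dot\theta=\frac vl\tan\varphi,\qquad\dot\varphi=\omega^s,\\ |v|\le\bar v,\qquad|\omega^s|\le\bar\omega,\qquad|\varphi|\le\bar\varphi<\pi/2.\end{gathered} \tag{20}$$
All three limits are positive.

Assumption 1 holds with $V=\bar v$ and $\chi=0$. At the forward cruise, $\omega^s$ is unsaturated, and the linearization $\dot\theta=\bar v\varphi/l$, $\dot\varphi=\omega^s$ is controllable. The car reaches any heading by driving on a circle, stopping and straightening its wheels. It is therefore regular of type I, and equivalent to $\mathcal I(\bar v)$ for all parameter values.

**Remark 2.** No static output achieves this on the whole state space. At $\varphi=\bar\varphi$, the admissible inputs satisfy $\omega^s\le0$. The velocity of a differentiable planar output is linear in $(v,\omega^s)$, so its admissible values lie in a half-plane through the origin. The worst-case disc thus has radius zero.

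For the car, the controller and its offset can be made explicit.

**Proposition 5.** Let
$$\Lambda=\max\Big\{l/\tan\bar\varphi,\ \sqrt{2l\bar v/\bar\omega}\Big\}.$$
Starting with straight wheels, the car (20) follows $\mathcal I(\bar v)$ with offset $19\Lambda$, without reversing.

*Proof.* Scale time so that $\bar v=1$, and keep $v=1$. Let $\varkappa=\tan\varphi/l$ be the path curvature, and put $\Theta=\theta+\Lambda\varkappa$. Steer according to
$$\dot\varkappa=(\kappa-\varkappa)/\Lambda,$$
so that $\dot\Theta=\kappa$. If $|\kappa|\le1/\Lambda$, then $|\varkappa|\le1/\Lambda$ and $|\dot\varkappa|\le2/\Lambda^2$. Both steering constraints then hold by the choice of $\Lambda$.

Write $\dot z=e^{i\Theta}(p+iq)$. The output $x+\rho e^{i\Theta}$ has velocity $\dot z$ under the lock law
$$\kappa=\frac{q+\sin(\Lambda\varkappa)}\rho,\qquad\dot\rho=p-\cos(\Lambda\varkappa).$$
For $\rho\ge2\Lambda$, this law satisfies $|\kappa|\le1/\Lambda$. Furthermore,
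$$\dot\rho\le\tfrac12(\Lambda^2\varkappa^2-q^2),\qquad\frac d{dt}(\Lambda^3\varkappa^2)\le\Lambda^2(\kappa^2-\varkappa^2)\le\tfrac12(q^2-\Lambda^2\varkappa^2).$$
So $\rho+\Lambda^3\varkappa^2$ is nonincreasing, and $\rho\le\rho_{\rm start}+\Lambda$.

Use Algorithm 1 with $\rho_0=2\Lambda$ and two changes. Alignment brings $\Theta$ exactly to $\sigma_k$ using $\kappa=\pm1/\Lambda$, with no condition on $\xi$. It takes time at most $\pi\Lambda$. Each lock starts at $\rho=\max\{E_k,3\Lambda\}$. Then
$$|o_k|\le2\pi\Lambda+\max\{3\Lambda-E_k,0\},\qquad E_{k+1}\le2\Lambda+|o_k|\le(5+2\pi)\Lambda.$$
The error is at most $E_k+2\pi\Lambda$ during alignment, and at most $\rho_{\rm start}+\Lambda+|o_k|$ during a lock. Both bounds are at most $(6+4\pi)\Lambda<19\Lambda$. ∎

The constant $19$ is not optimized. It covers every command, including instantaneous reversals at full speed.

## V. CONCLUSIONS

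Up to bounded position error, a regular planar vehicle is determined by its top speed and its turning length. Each such vehicle has an equivalent convex linear model with at most four states. The single integrator is such a model exactly when the turning length vanishes. Otherwise, its least offset diverges at a sharp inverse-square-root rate as its speed approaches the top speed.

The classification does not cover vehicles whose fastest motion is periodic, whose fully saturated cruise is unstable, or whose cruise has unsaturated inputs that cannot steer. Proposition 4 shows that some restriction is necessary.

## REFERENCES

[1] C. Tiriolo and W. Lucia, "A feedback linearized model predictive control strategy for input-constrained self-driving cars," arXiv:2405.01753, 2024.

[2] A. De Luca, G. Oriolo, and C. Samson, "Feedback control of a nonholonomic car-like robot," in *Robot Motion Planning and Control*. Springer, 1998.

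[3] C. Tiriolo, G. Franzè, and W. Lucia, "A receding horizon trajectory tracking strategy for input-constrained differential-drive robots via feedback linearization," *IEEE Trans. Control Syst. Technol.*, vol. 31, 2023.

[4] D. Simon, J. Löfberg, and T. Glad, "Nonlinear model predictive control using feedback linearization and local inner convex constraint approximations," in *Proc. European Control Conf.*, 2013.

[5] T. A. Huang, M. B. Horowitz, and J. W. Burdick, "Convex model predictive control for vehicular systems," arXiv preprint, 2014.

[6] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[7] M. Chen, S. L. Herbert, H. Hu, Y. Pu, J. F. Fisac, S. Bansal, S. Han, and C. J. Tomlin, "FaSTrack: A modular framework for real-time motion planning and guaranteed safe tracking," arXiv:2102.07039, 2021.

[8] C. Bohn, M. Hess, and S. Hohmann, "Captivity-escape games as a means for safety in online motion generation," *IEEE Trans. Autom. Control*, 2026, arXiv:2506.01399.

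[9] J. Lewin and J. V. Breakwell, "The surveillance-evasion game of degree," *J. Optim. Theory Appl.*, vol. 16, 1975.

[10] R. Murrieta-Cid, U. Ruiz, J. L. Marroquin, J.-P. Laumond, and S. Hutchinson, "Tracking an omnidirectional evader with a differential drive robot," *Autonomous Robots*, vol. 31, 2011.

[11] U. Ruiz, J. L. Marroquin, and R. Murrieta-Cid, "Tracking an omnidirectional evader with a differential drive robot at a bounded variable distance," *Int. J. Appl. Math. Comput. Sci.*, vol. 24, no. 2, pp. 371–385, 2014.

[12] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.
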